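# Scaling up planar formations that remain locally stable when agents switch between distance and bearing sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formations of distance-based and bearing-only agents are usually tuned for one known assignment of sensors. We ask whether a single planar network, with one fixed positive gain per link, can serve every assignment in which both types occur. For every target of $n\ge3$ agents with no three collinear, we construct such a network with $3n-4$ directed links and at most three neighbors per agent. It remains locally exponentially stable under arbitrary switching among these assignments. The construction merges one agent at a time under an acute-angle condition, which is also necessary for trees of followers attached to a stationary anchor. Its gains depend on the target. For $n\ge4$, we prove that one gain matrix serves almost all targets if and only if sensing is all-to-all and each gain depends only on the agent being sensed.

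## I. Introduction

Gradient laws based on distances or bearings are standard tools in distributed formation control [1]. The two kinds of constraint are easy to combine when both ends of each edge control the same quantity, because the closed loop is then a gradient system [2]. This structure is lost when the quantity is determined by each agent's own sensor. Chan, Jayawardhana and Garcia de Marina analyzed that situation for three robots [3]. Chen, Jayawardhana and Garcia de Marina proposed to enlarge such formations by merging agents one at a time [4].

These works fix the sensor types before designing the network. The authors of [4] point out that an agent may have to change its sensing mode, for example after a failure, and suggest checking the resulting combinations. There are exponentially many combinations, and stability of each one does not by itself give stability under switching. We therefore consider a design question: can the links and gains be chosen so that no combination needs checking?

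To our knowledge, this question has not been studied. The gain designs for directed formations in [5], [6] assume that all agents control distances. The work [7] treats two sensor types, signed angles and distance ratios, for rigidity and localization. In [8] the sensing graph switches, but the kind of measurement does not.

Our results concern local stability in the plane, under the control laws of [4].

1. Every target with $n\ge3$ and no three agents collinear admits a network in which each agent senses at most three others and may change its sensor at any time, provided that both types remain present (Theorem IV.4). Only $2n-3$ pairs of agents interact, the minimum already needed by an all-distance team.
2. For a tree of followers that all sense a stationary anchor, suitable gains exist exactly when each tree edge subtends an acute angle at the anchor (Theorem IV.2). Here no edge may be collinear with the anchor.
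3. For $n\ge4$, the gains that work for almost every target are exactly $k_{ij}=m_j>0$ for all $i\ne j$ (Theorem V.2). Thus a design that is independent of both the sensors and the shape needs all $n(n-1)$ links.

We use two known ideas: the quarter-turn duality between lengths and directions (see [9]), and stabilization by successively smaller gains [10], which was applied to formations in [5]. The main new tool is a nonquadratic Lyapunov function that is common to all assignments and grows by one term with each merged agent.

Section II gives the model, and Section III defines sensor independence. Section IV presents the merging construction. Section V classifies the shape-independent gains. Examples and conclusions follow in Sections VI and VII.

## II. Preliminaries and Problem Formulation

### A. Notations

Let $J$ be the counterclockwise quarter turn of $\mathbb R^2$, applied agent by agent to stacked vectors. We call a function $V$ *regular* if it is positive definite, has a Lipschitz gradient, and satisfies $V(\lambda x)=\lambda^2V(x)$ for all $\lambda\in\mathbb R$. The letters $c$ and $C$ denote positive constants that may change from line to line.

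### B. Graph theory

A gain matrix $K=(k_{ij})$ has nonnegative entries and zero diagonal. It defines a directed graph $\mathcal G$ with a *link* $i\to j$ when $k_{ij}>0$. In that case $i$ senses $j$, and $j$ belongs to the neighbor set $\mathcal N_i$. A link is *mutual* if its reverse is also present. A set of agents is *closed* if no link leaves it.

A *target* $p$ consists of distinct points $p_i\in\mathbb R^2$. It is in *general position* if no three are collinear. We put
$$d_{ij}=\|p_j-p_i\|,\qquad g_{ij}=\frac{p_j-p_i}{d_{ij}},\qquad P_{ij}=g_{ij}g_{ij}^\top .$$

### C. Distributed formation control law

An *assignment* $s$ partitions the agents into distance agents $\mathcal D$ and bearing agents $\mathcal B$. It is *mixed* if both sets are nonempty, and *pure* otherwise. With positions $q_i$ and $z_{ij}=q_j-q_i$, the laws of [4] are
$$
\dot q_i=\begin{cases}\displaystyle\sum_j k_{ij}\frac{\|z_{ij}\|^2-d_{ij}^2}{2d_{ij}^2}\,z_{ij},& i\in\mathcal D,\\[3mm] \displaystyle\sum_j k_{ij}d_{ij}\Big(\frac{z_{ij}}{\|z_{ij}\|}-g_{ij}\Big),& i\in\mathcal B.\end{cases}\tag{1}
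$$
An agent keeps its neighbors and gains when it changes type. The linearization in $x=q-p$ is $\dot x=A_sx$, where
$$
\dot x_i=\sum_j k_{ij}\Pi_{ij}(x_j-x_i),\qquad \Pi_{ij}=\begin{cases}P_{ij},&i\in\mathcal D,\\ I-P_{ij},&i\in\mathcal B.\end{cases}\tag{2}
$$
We write $\bar A_s$ for the induced map modulo translations. If $\bar s$ is obtained from $s$ by exchanging the two types, then $JP_{ij}=(I-P_{ij})J$ gives
$$JA_s=A_{\bar s}J.\tag{3}$$

### D. Problem formulation

An all-distance team cannot detect a rotation, and an all-bearing team cannot detect a scaling. Convergence to a translate of $p$ can therefore be required only of mixed assignments. We ask the following.

- **Q1.** What must a graph satisfy if one gain matrix is to serve all mixed assignments?
- **Q2.** Can a sparse network with this property be built by merging, and can it tolerate arbitrary switching?
- **Q3.** Which gain matrices have the property for almost every target?

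## III. Sensor-Independent Formations

**Definition III.1.** The matrix $K$ is *sensor-independent* at $p$ if $\bar A_s$ is Hurwitz for every mixed $s$. It is *switching-safe* at $p$ if there is a regular function $V$ of the state modulo translations such that $\nabla V(x)^\top\bar A_sx\le-c\|x\|^2$ for all $x$ and all mixed $s$.

A switching-safe matrix is sensor-independent. It also makes the nonlinear system stable under switching. Indeed, let $s(t)$ be any piecewise constant signal of mixed assignments, with no dwell time imposed. Near the target, (1) gives $\dot V\le-c\|x\|^2+C\|x\|^3$. The relative errors and the velocities thus decay exponentially, so $q(t)$ converges to a translate of $p$. The rate and the neighborhood do not depend on the signal.

For a mutual link, define
$$\phi_{ij}(x)=x_i^\top\Pi_{ij}(x_i-x_j)+x_j^\top\Pi_{ji}(x_j-x_i).$$
Equal types have $\Pi_{ij}=\Pi_{ji}$, and different types have $\Pi_{ij}+\Pi_{ji}=I$. Hence
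$$
\phi_{ij}(x)=\begin{cases}\|\Pi_{ij}(x_i-x_j)\|^2,&\text{equal types},\\ \|\Pi_{ij}x_i\|^2+\|\Pi_{ji}x_j\|^2-x_i^\top x_j,&\text{different types}.\end{cases}\tag{4}
$$

The next lemma addresses Q1.

**Lemma III.2.** *Let $n\ge3$ and let $K$ be sensor-independent at some target. Then:*

- *(a) $\mathcal G$ is strongly connected;*
- *(b) at most two agents have only one neighbor;*
- *(c) there are at least $2n-2$ links, and in the case of equality none is mutual;*
- *(d) the underlying undirected graph has no cut vertex.*

*Proof.* For mixed $s$, the kernel of $A_s$ consists of the translations, and the eigenvalue zero has algebraic multiplicity two.

(a) Suppose that $\mathcal C$ is a nonempty proper closed set. If it is a single agent, make that agent the only bearing agent. Then the rotation $Jp$ lies in the kernel. Otherwise take $\mathcal D=\mathcal C$. Then $A_s$ is block triangular, and its $\mathcal C$-block has a kernel of dimension at least three. Both cases are impossible.

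(b), (c) The rank of $A_s$ must be $2n-2$. The two rows of an agent with one neighbor have rank one, which gives (b). Each link contributes one scalar constraint to the row space. Two distance agents that sense each other contribute the same constraint, which gives (c).

(d) Let $\mathcal C$ be a component left after deleting a cut vertex $v$, and take $\mathcal D=\mathcal C\cup\{v\}$. The vector that equals $J(p_i-p_v)$ on $\mathcal C$ and zero elsewhere lies in the kernel and is not a translation. ∎

By (a), the unilateral merging of [4] never produces a sensor-independent formation. Some agent must sense the newcomer. We show next that one weak link to it can suffice.

## IV. Sensor-Independent Merging

### A. Anchored formations

An *anchored formation* has a stationary agent $0$ at $p_0=0$ and followers $1,\dots,m$, all of which sense agent $0$. We apply Definition III.1 to the state $(x_1,\dots,x_m)$ and to assignments of the followers. We use the coordinates
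$$x_l=a_lp_l+b_lJp_l ,$$
and take gradients and distances in these coordinates. The map $J$ sends $(a_l,b_l)$ to $(-b_l,a_l)$.

Let $\rho$ be the rotation, with all $a_l=0$ and all $b_l=1$. Define $\mathcal Z_s\subseteq\ker A_s$ to be $\mathbb R\rho$ for the all-distance assignment, $\mathbb RJ\rho$ for the all-bearing assignment, and $\{0\}$ for mixed assignments.

A mixed assignment may be pure on the agents merged so far, so the induction must also control pure assignments. A *certificate* is a regular function $V$ with $V(Jx)=V(x)$ such that
$$\nabla V(x)^\top A_sx\le-c\operatorname{dist}(x,\mathcal Z_s)^2\quad\text{for all }x\text{ and all }s,\tag{5}$$
$$\frac{\partial V}{\partial a_l}(\rho)=0,\qquad \mu_l:=\frac{\partial V}{\partial b_l}(\rho)>0\quad\text{for all }l.\tag{6}$$
A formation with a certificate is switching-safe. A single follower has the certificate $(a_1^2+b_1^2)/2$.

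For followers $i,j$ with linearly independent targets, choose $g=\pm g_{ij}$ so that
$$p_i=t_ig+hJg,\qquad p_j=t_jg+hJg,\qquad h>0.\tag{7}$$
Here $h$ is the distance from the anchor to the line through $p_i$ and $p_j$, and $p_i^\top p_j=t_it_j+h^2$. For $l\in\{i,j\}$,
$$g^\top x_l=t_la_l-hb_l,\qquad (Jg)^\top x_l=ha_l+t_lb_l.\tag{8}$$

### B. Merging one agent

**Lemma IV.1.** *Let an anchored formation have a certificate $V$, and let $j$ be a follower. Let a new follower $i$ have a target $p_i$ that is linearly independent of $p_j$ and satisfies $p_i^\top p_j>0$. Keep all existing gains and add three links with gains*
$$k_{i0}=\kappa,\qquad k_{ij}=\|p_i\|^2,\qquad k_{ji}=\varepsilon\|p_j\|^2/\mu_j .$$
*If $\kappa$ is large enough, and $\varepsilon>0$ is then small enough, the enlarged formation has a certificate.*

*Proof.* Let $x$ be the old state and let $\zeta=(a,b)=(a_i,b_i)$. Let $s$ and $s'$ be the old and the enlarged assignment. By (8), the components of $x_j-x_i$ along $g$ and $Jg$ are
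$$E=t_ja_j-t_ia+h(b-b_j),\qquad F=h(a_j-a)+t_jb_j-t_ib .$$
The enlarged system is $\dot x=A_sx+\varepsilon f$, $\dot\zeta=u$. The vector $f$ is supported on $(a_j,b_j)$, and
$$
u=\begin{cases}(-\kappa a+t_iE,\ -hE),&i\in\mathcal D,\\ (hF,\ -\kappa b+t_iF),&i\in\mathcal B,\end{cases}\qquad
f=\begin{cases}\mu_j^{-1}E\,(-t_j,\ h),&j\in\mathcal D,\\ -\mu_j^{-1}F\,(h,\ t_j),&j\in\mathcal B.\end{cases}
$$

*Step 1: the new function.* There is $w>0$ with
$$(t_i-wt_j)^2<4wh^2.\tag{9}$$
If $t_it_j\ne0$, take $w=|t_i/t_j|$. The left side then vanishes when $t_it_j>0$, and (9) reduces to $t_it_j+h^2>0$ when $t_it_j<0$. If $t_j=0$, take $w$ large. If $t_i=0$, take $w$ small.

Put $\Lambda=\max\{1,w\}$ and $R=\max\{2,|t_j|/h\}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, even, compactly supported, and equal to one on $[-R,R]$. Define
$$G(y,\theta)=\theta^2\int_0^{y/\theta}\tau\chi(\tau)\,d\tau\quad(\theta\neq0),\qquad G(y,0)=0 .$$
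This function is even in each argument and homogeneous of degree two. It satisfies $0\le G\le C\theta^2$, and it equals $y^2/2$ for $|y|\le R|\theta|$. Near a point $(y,0)$ with $y\ne0$, it is a constant multiple of $\theta^2$. It is therefore smooth away from the origin, its gradient is Lipschitz, and $\nabla G(y,0)=0$.

Set $V'=V+\varepsilon W$, where
$$W=\frac\Lambda2(a^2+b^2)-(\Lambda-1)\big[G(a,a_j)+G(b,b_j)\big]-(\Lambda-w)\big[G(a,b_j)+G(b,a_j)\big].$$
The function $W$ is $J$-invariant and satisfies $W\ge\frac\Lambda2\|\zeta\|^2-C\|x\|^2$. So $V'$ is regular for small $\varepsilon$. At the enlarged rotation $\rho'$ we have $\partial W/\partial b=1$, and all other partial derivatives of $W$ vanish. Hence $V'$ satisfies (6), with $\mu_i=\varepsilon$.

It remains to prove (5). By (3), we may assume that $s$ is mixed or all-distance. We have
$$\dot V'=\nabla V^\top A_sx+\varepsilon\Phi+\varepsilon^2\nabla_xW^\top f,$$
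where
$$\Phi=\nabla V^\top f+\nabla_xW^\top A_sx+\nabla_\zeta W^\top u .$$

*Step 2: the estimate on $\mathcal Z_s$.* We claim that, for large $\kappa$, there is $c_1>0$ with
$$\Phi(x,\zeta)\le-c_1\operatorname{dist}\big((x,\zeta),\mathcal Z_{s'}\big)^2\quad\text{whenever }x\in\mathcal Z_s.\tag{10}$$
In this step, $C$ does not depend on $\kappa$.

If $s$ is mixed, then $x=0$ and $\Phi=\Lambda\zeta^\top u$. According to the type of $i$, this equals $-\Lambda[\kappa a^2+(t_ia-hb)^2]$ or $-\Lambda[\kappa b^2+(ha+t_ib)^2]$. Both forms are negative definite.

If $s$ is all-distance, then $x=\theta\rho$ for some $\theta$. Thus $A_sx=0$, and (6) gives $\nabla V^\top f=\theta hE$. Moreover,
$$E=h(b-\theta)-t_ia,\qquad F=t_j\theta-ha-t_ib,\qquad \nabla_\zeta W=(\alpha a,\beta b).$$
The state-dependent factors satisfy $\alpha\in[w,\Lambda]$ and $\beta\in[1,\Lambda]$. We have $\alpha=w$ when $|a|\le R|\theta|$, and $\beta=1$ when $|b|\le R|\theta|$.

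Suppose first that $i\in\mathcal D$. Since $R\ge2$, we can write $\beta b-\theta=\beta'(b-\theta)$ with $\beta'\in[1,2\Lambda]$. Then
$$
\begin{aligned}\Phi&=-\kappa\alpha a^2+\alpha t_iaE-\beta'hE(b-\theta)\\&\le-\kappa wa^2-h^2(b-\theta)^2+C|a|\big(|a|+|b-\theta|\big).\end{aligned}
$$
For large $\kappa$ this is at most $-c[a^2+(b-\theta)^2]$, which gives (10).

Suppose next that $i\in\mathcal B$. Then
$$
\begin{aligned}\Phi&=\theta hE+\alpha haF+\beta b(-\kappa b+t_iF)\\&\le-h\big[h\theta^2+t_ia\theta+\alpha a(ha-t_j\theta)\big]-\kappa b^2+C|b|\big(|a|+|b|+|\theta|\big).\end{aligned}
$$
If $\alpha>w$, then $|a|>R|\theta|$, so $a(ha-t_j\theta)\ge0$. The bracket is therefore always at least
$$h\theta^2+(t_i-wt_j)a\theta+wha^2,$$
which is positive definite by (9). For large $\kappa$ we obtain $\Phi\le-c(\theta^2+a^2+b^2)$. This proves (10), and we now fix $\kappa$.

*Step 3: the estimate everywhere.* For $z=(x,\zeta)$, let $\bar x$ be the projection of $x$ onto $\mathcal Z_s$, and put $\bar z=(\bar x,\zeta)$. Let $z_0$ be the projection of $\bar z$ onto $\mathcal Z_{s'}$. Put $\delta=\|z-\bar z\|$ and $e=\|\bar z-z_0\|$.

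Write $\Phi=\Psi^\top\mathcal F$, where $\Psi=(\nabla V,\nabla_xW,\nabla_\zeta W)$ is Lipschitz and $\mathcal F=(f,A_sx,u)$ is linear. We have $\mathcal F(z_0)=0$. We also have $\Psi(z_0)^\top\mathcal F\equiv0$. For mixed $s'$ this holds because $z_0=0$. For all-distance $s'$ we have $z_0=\theta\rho'$, and the expression is $\theta(hE-hE)$.

Hence $\Phi=(\Psi-\Psi(z_0))^\top\mathcal F$ is a product of Lipschitz functions that vanish at $z_0$. So is $\nabla_xW^\top f$. It follows that
$$|\Phi(z)-\Phi(\bar z)|\le C\delta(\delta+e),\qquad |\nabla_xW^\top f|\le C(\delta+e)^2 .$$
Combining these bounds with (5) and (10) gives
$$\dot V'\le-c\delta^2-\varepsilon c_1e^2+C\varepsilon\delta(\delta+e)+C\varepsilon^2(\delta+e)^2,$$
with constants independent of $\varepsilon$. For small $\varepsilon$, the right side is negative definite in $(\delta,e)$. Since $\operatorname{dist}(z,\mathcal Z_{s'})\le\delta+e$, this proves (5). ∎

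### C. Trees of followers

An *anchored tree* is an anchored formation whose links between followers are mutual and form a spanning tree of the followers.

**Theorem IV.2.** *Consider an anchored tree with at least two followers, in which $p_i$ and $p_j$ are linearly independent for every tree edge $\{i,j\}$. The following are equivalent.*

1. *Some positive gains on its links are sensor-independent.*
2. *Some positive gains on its links are switching-safe.*
3. *$p_i^\top p_j>0$ for every tree edge.*

*Proof.* Assume 3. Order the followers so that each one after the first has exactly one earlier tree neighbor. Repeated use of Lemma IV.1 gives 2, and 2 implies 1.

Assume 1, and delete an edge $\{i,j\}$ from the tree. Let $\mathcal D$ be the component of $j$ and $\mathcal B$ the component of $i$. On a tree there are weights $\nu_l>0$ with $\nu_lk_{lv}=\nu_vk_{vl}$ on every edge. In Cartesian coordinates, write
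$$-\operatorname{diag}(\nu_lI_2)A_s=H+N,$$
where $N$ collects the two links between $i$ and $j$. Then $N$ has rank at most two, and $H$ is symmetric with
$$x^\top Hx=\sum_l\nu_lk_{l0}\|\Pi_{l0}x_l\|^2+\sum_{\{l,v\}\ne\{i,j\}}\nu_lk_{lv}\|\Pi_{lv}(x_l-x_v)\|^2 .$$
The second sum runs over tree edges.

The first sum vanishes exactly when $x_l=\theta_lJp_l$ on $\mathcal D$ and $x_l=\theta_lp_l$ on $\mathcal B$. By (8), the second then vanishes exactly when $\theta_l$ is constant on each component. So $\ker H$ is spanned by the rotation of $\mathcal D$ and the scaling of $\mathcal B$. On these two orthogonal vectors, the bilinear form of $N$ has the matrix
$$\nu_ik_{ij}\begin{bmatrix}h^2&ht_i\\-ht_j&h^2\end{bmatrix}.\tag{11}$$

In an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_l$, we have
$$\det(H+N)=\sum_S\det N_{SS}\prod_{l\notin S}\lambda_l .$$
A nonzero term requires $S$ to contain both kernel indices and to have at most two elements. Thus $\det(-A_s)$ has the sign of the determinant of (11), which is the sign of $h^2+t_it_j=p_i^\top p_j$. Since $A_s$ is Hurwitz, this sign is positive. ∎

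The gains produced by Lemma IV.1 may be widely separated. If the edges are short, the gains between followers need no such separation.

**Proposition IV.3.** *Let the followers of an anchored formation form any connected graph with symmetric gains $k_{ij}=k_{ji}$. Suppose that each edge satisfies $d_{ij}<2h$, with its own $h$ from (7). If all $k_{i0}=\kappa$ and $\kappa$ is large enough, the formation is switching-safe.*

*Proof.* For $V=\frac12\sum_i\|x_i\|^2$, we have
$$-\dot V=\kappa\sum_i\|\Pi_{i0}x_i\|^2+\sum_{\{i,j\}}k_{ij}\phi_{ij}(x).$$
Parametrize the kernel of the first sum by the numbers $\theta_l$, as in the previous proof. By (4) and (8), on this kernel $\phi_{ij}$ equals $h^2(\theta_i-\theta_j)^2$ for equal types. For different types it equals $h^2(\theta_i^2+\theta_j^2)\pm hd_{ij}\theta_i\theta_j$, which is positive definite.

By connectivity, the second sum is positive definite on this kernel for each mixed assignment. The whole form is then positive definite for large $\kappa$. There are finitely many assignments, so one $\kappa$ serves all of them. ∎

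### D. Arbitrary targets in general position

We now let the anchor move, so that its sensor also counts. This answers Q2.

**Theorem IV.4.** *For every planar target of $n\ge3$ agents in general position, there is a switching-safe gain matrix with the following properties.*

- *It has $3n-4$ links, and each agent senses at most three others.*
- *For each pure assignment, $\bar A_s$ has a simple zero eigenvalue, and all its other eigenvalues have negative real part.*
- *Its underlying undirected graph has $2n-3$ edges, the fewest compatible with the preceding property.*

*Proof.* Label a pair of agents at maximal distance as $0$ and $1$, and translate so that $p_0=0$. For every $i\ne0$, the inequality $\|p_i-p_1\|\le\|p_1\|$ gives $p_i^\top p_1>0$. The polar angles of the followers, measured from $p_1$, are therefore distinct numbers in $(-\pi/2,\pi/2)$, and one of them is zero.

Join consecutive followers in this angular order. The result is a path whose edges subtend acute angles at $p_0$. Lemma IV.1 gives this anchored tree gains and a certificate $V$.

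Add the link $0\to1$ with gain $\varepsilon$, and use coordinates relative to agent $0$. The derivative of $V$ changes by at most $C\varepsilon\|x\|^2$. For small $\varepsilon$, it stays negative definite whenever the followers are mixed.

By (3), the only other mixed case to consider has distance followers and a bearing anchor. The anchor then has velocity $\varepsilon b_1Jp_1$. Let $\theta\rho$ be the projection of $x$ onto $\mathbb R\rho$, and put $\delta=\|x-\theta\rho\|$. By (5) and (6),
$$\dot V\le-c\delta^2-\varepsilon\theta^2\sum_{i\ne0}\mu_i\frac{p_i^\top p_1}{\|p_i\|^2}+C\varepsilon\delta(\delta+|\theta|).$$
The sum is positive, so the right side is negative definite for small $\varepsilon$. Hence the gain matrix is switching-safe.

Consider a pure assignment, first with $\varepsilon=0$. By (5), all solutions are bounded, and every constant or periodic solution lies in $\mathcal Z_s$. So zero is a simple eigenvalue and all other eigenvalues are stable. This persists for small $\varepsilon$, because $\mathcal Z_s$ remains in the kernel.

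There are $n-1$ links to agent $0$, $2(n-2)$ links along the path, and one link from agent $0$. They lie on $2n-3$ undirected edges. Finally, the rank of the all-distance matrix is at most the number of undirected edges, and a simple zero eigenvalue of $\bar A_s$ requires rank $2n-3$. ∎

## V. Gains That Do Not Depend on the Shape

We turn to Q3. When $\mathcal G$ is strongly connected, consider the random walk that steps from $v$ to $v'$ with probability proportional to $k_{vv'}$. For distinct agents $i,j,l$, define two vectors.

- $X_v$ is the probability that the walk from $v$ reaches $i$ before $j$.
- $Y_v$ is the probability that the first agent outside $\{i,j\}$ visited by the walk from $v$ is $l$.

Visits at time zero count. Let $(Ly)_v=\sum_{v'}k_{vv'}(y_{v'}-y_v)$. Then $LX$ vanishes outside $\{i,j\}$, and $LY$ vanishes on $\{i,j\}$.

**Lemma V.1.** *If $K$ is sensor-independent at a dense set of targets, then for all distinct $i,j,l$,*
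$$k_{il}(1-Y_i)\,k_{lj}X_l=k_{jl}(1-Y_j)\,k_{li}(1-X_l),\tag{12}$$
$$k_{li}(1-X_l)(k_{ij}+k_{ji})(Y_i-Y_j)=0.\tag{13}$$

*Proof.* Take $\mathcal B=\{i,j\}$. By continuity, $A_s$ has no eigenvalue with positive real part for any family of projections that is a limit of the families $(P_{vv'})$ of targets.

Choose real numbers $\sigma_{ij},\sigma_{il},\sigma_{jl}$, and put $\sigma=0$ on all other unordered pairs. The projections onto lines of slopes $\varepsilon\sigma_{vv'}$ form such a limit. Indeed, any three distinct slopes are realized by a triangle. Shrink this triangle to the origin, and put the other agents at distinct nonzero points of the horizontal axis. Equal slopes follow by a further limit.

Define $L_\sigma$ like $L$, with weights $k_{vv'}\sigma_{vv'}$. Split the state into its horizontal part $y$ and vertical part $y'$. Then $A_s=M_0+\varepsilon M_1+O(\varepsilon^2)$, where
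$$M_0(y,y')=(I_{\mathcal D}Ly,\ I_{\mathcal B}Ly'),\qquad M_1(y,y')=(SL_\sigma y',\ SL_\sigma y).$$
Here $I_{\mathcal D}$ and $I_{\mathcal B}$ are coordinate projections, and $S=I_{\mathcal D}-I_{\mathcal B}$.

By Lemma III.2(a), the proper principal submatrices of $L$ are invertible. So zero is a semisimple eigenvalue of $M_0$. Its spectral projection $\mathcal P$ sends $(y,y')$ to the unique kernel vector with the same entries $y_{\mathcal B}$ and $y'_{\mathcal D}$. By first-order perturbation theory for semisimple eigenvalues [11, Ch. II, §2.3], every eigenvalue $\lambda$ of $\mathcal PM_1$ on $\ker M_0$ yields an eigenvalue $\varepsilon\lambda+o(\varepsilon)$ of $A_s$.

We have $M_1(\mathbf 1,0)=0$ and
$$\mathcal PM_1(X,0)=\ell_1\,(0,Y),\qquad \mathcal PM_1(0,Y)\in-\ell_2\,(X,0)+\mathbb R(\mathbf 1,0),$$
where $\ell_1=(L_\sigma X)_l$ and $\ell_2=(L_\sigma Y)_i-(L_\sigma Y)_j$. Explicitly,
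$$
\begin{aligned}\ell_1&=k_{li}(1-X_l)\sigma_{il}-k_{lj}X_l\sigma_{jl},\\ \ell_2&=k_{il}(1-Y_i)\sigma_{il}-k_{jl}(1-Y_j)\sigma_{jl}+(k_{ij}+k_{ji})(Y_j-Y_i)\sigma_{ij}.\end{aligned}
$$
Both roots of $\lambda^2=-\ell_1\ell_2$ are thus eigenvalues of $\mathcal PM_1$ on $\ker M_0$. Hence $\ell_1\ell_2\ge0$ for all $\sigma$. Two linear forms with an everywhere nonnegative product are linearly dependent. Equations (12) and (13) express the vanishing of two minors of their coefficient matrix. ∎

**Theorem V.2.** *For $n\ge4$ agents in the plane, the following are equivalent.*

1. *$K$ is sensor-independent at a dense set of targets.*
2. *$K$ is switching-safe at almost every target.*
3. *There are positive numbers $m_j$ with $k_{ij}=m_j$ for all $i\ne j$.*

*Under 3, $K$ is switching-safe at every target in general position with no agent at the weighted centroid $\sum_jm_jp_j/\sum_jm_j$.*

*Proof.* Clearly 2 implies 1.

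**3 implies 2.** Take a target as in the last sentence of the theorem. Put
$$\xi_i=x_i-\frac{\sum_jm_jx_j}{\sum_jm_j},\qquad V=\frac12\sum_im_i\|\xi_i\|^2 .$$
Since $\sum_im_i\xi_i=0$, we have $-\dot V=\sum_{i<j}m_im_j\phi_{ij}(\xi)$. By (4),
$$
\begin{aligned}-\dot V={}&\sum_{\substack{i<j\\ \text{equal types}}}m_im_j\|\Pi_{ij}(\xi_i-\xi_j)\|^2\\&+\sum_{i\in\mathcal D,\,j\in\mathcal B}m_im_j\big(\|\Pi_{ij}\xi_i\|^2+\|\Pi_{ji}\xi_j\|^2\big)+\Big\|\sum_{i\in\mathcal D}m_i\xi_i\Big\|^2 .\end{aligned}
$$
Suppose that this vanishes for a mixed assignment. If each type has at least two agents, the second sum and general position give $\xi=0$.

Otherwise, by (3), we may assume that $\mathcal B=\{j\}$. The second sum gives $\xi_j=0$ and $\xi_i=\theta_iJ(p_i-p_j)$. The first sum makes all $\theta_i$ equal. The last term makes them zero, because $p_j$ is not the weighted centroid. Thus $\dot V$ is negative definite for every mixed assignment.

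**1 implies 3.** Let $\mathcal U$ be the set of agents with one neighbor, and let $\mathcal W$ be the remaining agents. By Lemma III.2, $\mathcal G$ is strongly connected and $|\mathcal U|\le2$. We use two facts about the walk.

- $X_l<1$ exactly when some path from $l$ to $j$ avoids $i$.
- For $j\in\mathcal W$, $Y_j=1$ exactly when $\mathcal N_j=\{i,l\}$ and $\mathcal N_i\subseteq\{j,l\}$.

*Step 1: links within $\mathcal W$.* Fix a link $j\to l$ with $j,l\in\mathcal W$. Call $i\in\mathcal N_l\setminus\{j\}$ *blocked* if $\mathcal N_j=\{i,l\}$ and $\mathcal N_i\subseteq\{j,l\}$. At most one agent is blocked. Call the link *exceptional* if it has a blocked agent in $\mathcal U$. We claim that a nonexceptional link is mutual and satisfies $\mathcal N_l\subseteq\mathcal W$.

For such a link, a blocked agent $i$ has $\mathcal N_i=\{j,l\}$. Suppose that $k_{lj}=0$. Choose a shortest path from $l$ to $j$, taking $l\to i\to j$ if there is a blocked agent $i$. Only one neighbor of $l$ lies on this path. Any other neighbor $i'$ is unblocked and avoided by the path. For the triple $(i',j,l)$, the right side of (12) is then positive and the left side is zero. This contradiction gives $k_{lj}>0$.

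Now the right side of (12) is positive for every unblocked $i\in\mathcal N_l\setminus\{j\}$. So $k_{il}>0$ and $Y_i<1$, which means that $i$ has a second neighbor. This proves the claim.

*Step 2: $\mathcal U$ is empty.* Suppose otherwise, and let $\mathcal W_1$ consist of the agents in $\mathcal W$ that sense an agent of $\mathcal U$. By Step 1, a link from $\mathcal W$ into $\mathcal W_1$ is exceptional, so it starts in $\mathcal W_1$. Hence $\mathcal W\setminus\mathcal W_1$ is closed, and therefore empty.

All links within $\mathcal W$ are then exceptional. Each agent of $\mathcal W$ either starts an exceptional link or has neighbor set $\mathcal U$. In both cases it has exactly two neighbors.

Suppose that $\mathcal U=\{i\}$, with $\mathcal N_i=\{v\}$. Every $j\in\mathcal W$ then has $\mathcal N_j=\{i,l\}$ for some $l$ with $v\in\{j,l\}$. So if $\mathcal N_v=\{i,l\}$, then $\mathcal N_l=\{i,v\}$. The set $\{i,v,l\}$ is closed, contrary to $n\ge4$.

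Suppose that $|\mathcal U|=2$. There are then $2n-2$ links, so none is mutual by Lemma III.2(c). The blocked agent of an exceptional link lies on a mutual link. Hence there are no links within $\mathcal W$, and every agent of $\mathcal W$ senses both agents of $\mathcal U$. Strong connectivity gives a link from $\mathcal U$ to $\mathcal W$. That link is mutual, a contradiction.

*Step 3: $\mathcal G$ is complete.* By Steps 1 and 2, all links are mutual. By Lemma III.2(d), $X_l<1$ for every triple. If $i$ is adjacent to both $j$ and $l$, then (13) gives $Y_j=Y_i>0$. If $j$ were not adjacent to $l$, we would have
$$Y_j=\frac{k_{ji}}{\sum_vk_{jv}}\,Y_i<Y_i .$$
So any two agents with a common neighbor are adjacent, and the connected graph $\mathcal G$ is complete.

*Step 4: the gains.* Now $Y_i=Y_j$ for every triple. The equations $(LY)_i=(LY)_j=0$ give
$$\frac{k_{il}}{\sum_{v\ne i,j}k_{iv}}=Y_i=Y_j=\frac{k_{jl}}{\sum_{v\ne i,j}k_{jv}},$$
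and this value is less than one because $n\ge4$. Thus $k_{il}/k_{iv}=k_{jl}/k_{jv}$ for any four distinct agents.

After relabeling, this says that $k_{li}/k_{lj}$ is the same for all $l\notin\{i,j\}$. Therefore $X_l=k_{li}/(k_{li}+k_{lj})$, and so $k_{lj}X_l=k_{li}(1-X_l)>0$. Cancelling in (12) yields $k_{il}=k_{jl}$, which is statement 3. ∎

## VI. Examples

### A. A merging that no positive gains can stabilize

Let $p_1=(0,0)$, $p_2=(1,0)$ and $p_3=(2,1)$. A distance agent $1$ and a bearing agent $2$ that sense each other form a stable pair of coleaders. Merge a distance agent $3$ through the links $1\to3$ and $3\to2$.

Use the coordinates $(e_1,e_2)=x_2-x_1$, $e_3=(2,1)\cdot(x_3-x_1)$ and $e_4=(1,1)\cdot(x_3-x_2)$. Then (2) becomes
$$\dot e=-\begin{bmatrix}1&0&2&0\\0&1&1&0\\2&0&5&3\\0&-1&0&2\end{bmatrix}\operatorname{diag}\Big(k_{12},\,k_{21},\,\frac{k_{13}}5,\,\frac{k_{32}}2\Big)\,e .$$
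The integer matrix has determinant $-1$, so the system has a positive eigenvalue for all positive gains. The two-coleader merging statement in [4, Proposition IV.4] therefore needs an additional geometric hypothesis, even for one fixed assignment. Our proofs do not use that statement.

### B. Followers on a circle

Place the followers on the unit circle around a stationary anchor. An edge that subtends an angle $\varphi\in(0,\pi)$ has $d_{ij}=2\sin(\varphi/2)$ and $h=\cos(\varphi/2)$. The condition $d_{ij}<2h$ is then exactly $\varphi<\pi/2$.

For trees on a circle, Theorem IV.2 and Proposition IV.3 thus give a sharp alternative. If all these angles are acute, unit gains between followers and one large anchor gain tolerate arbitrary switching among mixed assignments. If one angle is not acute, there is a fixed mixed assignment whose linearization is not Hurwitz for any positive gains.

## VII. Conclusions

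For every planar target in general position, $3n-4$ links with fixed gains give local exponential stability under arbitrary changes of sensor type, as long as both types remain present. For $n\ge4$, gains that are also independent of the target must be all-to-all, with $k_{ij}=m_j$.

The number of interacting pairs in the sparse design is optimal. The least number of directed links needed for the worst target lies between $2n-2$ and $3n-4$, and we have not determined it. We also give no bounds, uniform in $n$, on the convergence rate or the region of attraction.
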